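# The Price of Independent Perturbations: Sharp Worst-Case Regret Bounds for Posterior Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Worst-case analyses of randomized exploration usually show that the perturbed model is optimistic with noticeable probability, and they modify the algorithm to make this true. We analyze algorithms that perturb every state-action pair independently, without such modifications. For unichain MDPs we reduce the regret analysis to two conditions on a single pair. As a consequence, posterior sampling with one exact draw per episode has worst-case regret $\tilde O(\sqrt{b(SA+\tau)T})$ plus a polynomial lower-order term. Here $\tau$ is the hitting time and $b$ is one plus the span of the optimal bias. The term $\sqrt{b\tau T}$ does not appear in the minimax rate, and we prove that posterior sampling really pays it, up to logarithmic factors.

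## 1 Introduction

A simple way to explore in reinforcement learning (RL) is to perturb the estimated model at random and act optimally in the result. The standard example is posterior sampling (PSRL). Its Bayesian regret is well understood (Osband et al., 2013; Ouyang et al., 2017), and in episodic problems it has the minimax order (Goo and Hong, 2026). These bounds average over the prior. For a fixed ergodic MDP, Gopalan and Mannor (2015) give a logarithmic bound, under assumptions on the prior and with instance-dependent constants.

Polynomial worst-case bounds have been obtained by enlarging or coordinating the noise. Agrawal and Jia (2017) optimize over $\tilde O(S)$ draws from an inflated posterior. Tiapkin et al. (2022) use logarithmically many draws, inflation and an optimistic pseudo-state. Russo (2019) and Xiong et al. (2022) add noise as large as an exploration bonus. Xu and Tewari (2019) use a single draw in unichain MDPs, but push all transition probabilities toward one common random state. They aim to carry the perturbation theory of bandits (Kim and Tewari, 2019) over to RL, and they leave general perturbations, including PSRL, open. All of these proofs need the whole sampled model to be optimistic with noticeable probability.

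We answer their question without bounding this probability. Our first result is that any independent perturbation which concentrates, and which is occasionally optimistic for one pair at a time, has small regret. For PSRL the leading term is $\tilde O(\sqrt{bSAT}+\sqrt{b\tau T})$. The first part is the minimax rate for MDPs of bounded bias span (Jaksch et al., 2010; Boone and Zhang, 2024). Our second result is a matching lower bound for the second part. Thus PSRL attains the minimax rate in its leading term when $\tau=\tilde O(SA)$, but it can be worse than optimistic algorithms by a factor of about $\sqrt\tau$.

Several ingredients are borrowed. Resampling one arm is due to Agrawal and Goyal (2013) and was extended to general perturbations by Kveton et al. (2019). The split into known and unknown pairs follows Kearns and Singh (2002). That a policy's improving actions determine its value is familiar from policy iteration and unique sink orientations (Mansour and Singh, 1999; Szabó and Welzl, 2001). We use this fact to take a union bound over exponentially many policies at polynomial cost. The lower bound exploits the negative bias of adaptively collected means (Nie et al., 2018). Hamidi and Bayati (2020) use a related bias against linear Thompson sampling.

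## 2 Background on RL

**RL problem.** An MDP $M$ has a set $\mathcal S$ of $S$ states, with at most $A$ actions in each. A pair $x=(s,a)$ has transition vector $p_x$ and mean reward $r_x\in[0,1]$. The reward noise is 1-sub-Gaussian and independent of the next state. We attach to each pair an i.i.d. stream of observations, independent across pairs, and the $n$-th visit reveals the $n$-th observation.

Policies are deterministic and stationary. As in Xu and Tewari (2019), $M$ is *unichain* if every policy $\pi$ induces an irreducible chain. Let $d_\pi$ be its stationary distribution, $\lambda_\pi$ its average reward and $h_\pi$ its bias, defined up to a constant. A star marks these objects for a fixed optimal policy $\pi^*$. The regret is $R_T=\sum_{t\le T}(\lambda^*-r_t)$.

**Definition 2.1.** The hitting time $T_M$ is the largest expected first passage or return time, over all pairs of states and all policies. We fix any $\tau\ge T_M$. Let $\mathrm{sp}(h)=\max h-\min h$ and $b=1+\mathrm{sp}(h^*)$.

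Every policy has $\mathrm{sp}(h_\pi)\le\tau$, so $b\le2\tau$.

**Definition 2.2.** The residual of $x=(s,a)$ at $(\lambda,h)$ is $g_x(\lambda,h)=r_x+p_xh-h(s)-\lambda$. Its gap is $\Delta_x=-g_x(\lambda^*,h^*)$, and $\sigma_x^2=\mathrm{Var}_{p_x}(h^*)$. The improving set of $\pi$ is $I(\pi)=\{x:g_x(\lambda_\pi,h_\pi)>0\}$.

For every $\pi$, $\lambda$ and $h$,
$$\lambda_\pi-\lambda=\sum_s d_\pi(s)\,g_{s,\pi(s)}(\lambda,h).\tag{1}$$
The optimality equation $\max_a g_{s,a}(\lambda,h)=0$ has a unique solution, up to a constant in $h$. A policy is optimal if and only if $(\lambda_\pi,h_\pi)$ solves it (Puterman, 1994, Chapter 8). This has the following consequence.

**(F)** Let $\mathcal Y$ contain a pair at every state, and let $(\lambda^\circ,h^\circ)$ solve the optimality equation of the MDP restricted to $\mathcal Y$. If an optimal policy uses only pairs of $\mathcal Y$, then $(\lambda^\circ,h^\circ)=(\lambda^*,h^*)$. Hence, if some pair has a positive residual at $(\lambda^\circ,h^\circ)$, every optimal policy uses a pair outside $\mathcal Y$.

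We write $L=\log(8SAT)$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ hides powers of $L$.

## 3 Algorithm

A *perturbation rule* maps the observations of a pair $x$ to a random $(\tilde r_x,\tilde p_x)$ with $\mathrm{supp}\,\tilde p_x\supseteq\mathrm{supp}\,p_x$. Sampled MDPs are therefore unichain.

Our main example is the exact conjugate posterior in Algorithm 1. There $\mathcal S_x$ is a known set containing the support of $p_x$, and by default $\mathcal S_x=\mathcal S$. The resulting Dirichlet weight $1/S$ is the one in the experiments of Osband et al. (2013).

> **Algorithm 1: Posterior perturbation of a pair $x$**
>
> **Input:** the $n$ observed rewards, with sum $\Sigma$, and the next-state counts $n(s')$.
>
> **Output:** independent draws $\tilde r_x\sim\mathcal N\big(\frac{\Sigma}{n+1},\frac1{n+1}\big)$ and $\tilde p_x\sim\mathrm{Dir}\big((n(s')+1/|\mathcal S_x|)_{s'\in\mathcal S_x}\big)$.

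> **Algorithm 2: RL with independent perturbations**
>
> **for** episodes $k=1,2,\dots$ **do**
> 1. Let $N_k(x)$ be the number of earlier visits to $x$.
> 2. Apply the rule independently to every pair, obtaining an MDP $\tilde M_k$.
> 3. Run an optimal policy $\pi_k$ of $\tilde M_k$ for $H$ steps.

By PSRL we mean Algorithm 2 with Algorithm 1 as its rule.

The error of a draw along $h$ is $e_x(h)=\tilde r_x-r_x+(\tilde p_x-p_x)h$. For a radius $\eta>0$, define the event
$$O_x(h)=\{e_x(h')\ge0\text{ for all }h'\text{ with }\mathrm{sp}(h'-h)\le\eta\}.$$
Let $q_{x,n}(h)$ be its probability given the first $n$ observations of $x$. For an integer $n_1$, put
$$w_x(h)=T\wedge\max_{0\le n\le T}\frac1{q_{x,n}(h)},\qquad w'_x(h)=T\wedge\max_{n_1\le n\le T}\frac1{q_{x,n}(h)},$$
where an empty maximum equals 1.

**Definition 3.1.** A rule is *regular* with parameters $\beta\ge1$, $\eta\le(\beta S)^{-1/2}$, $n_1$ and $\Gamma_0\ge\Gamma_1\ge1$ if the following hold for every pair $x$ and every fixed $h$ with $\mathrm{sp}(h)\le\tau$.

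**(A1)** For each $n\le T$, with probability at least $1-e^{-10L}$ over $n$ observations and the draw,
$$|\tilde r_x-r_x|\le\sqrt{\tfrac{\beta}{n+1}},\quad \|\tilde p_x-p_x\|_1\le\sqrt{\tfrac{\beta S}{n+1}},\quad |(\tilde p_x-p_x)h|\le\sqrt{\tfrac{\beta\mathrm{Var}_{p_x}(h)}{n+1}}+\tfrac{\beta\,\mathrm{sp}(h)}{n+1}.$$

**(A2)** $\mathbb E\,w_x(h)\le\Gamma_0$ and $\mathbb E\,w_x'(h)\le\Gamma_1$.

Both conditions concern one pair, one fixed vector and i.i.d. data.

## 4 Main results

**Theorem 4.1.** *For every unichain MDP, every initial state and every $H\ge2\tau$, PSRL satisfies*
$$\mathbb ER_T=\tilde O\Big(\sqrt{b(SA+\tau)T}+S^3A^2\tau^4(S^2\tau^4+H)\Big).$$

Knowledge of $\tau$ is unnecessary. With $H=\lceil T^{1/4}\rceil$, the second term is at most $\sqrt T+\mathrm{poly}(S,A,\tau)$. If this $H$ is below $2\tau$, then $\mathbb ER_T\le T\le16\tau^4$.

**Theorem 4.2.** *There is an absolute constant $c$ such that the following holds for all large $T$. Suppose that $B\ge(\log T)^c$, $\tau\ge24B$ and $2\tau\le H\le T^{1/100}$. Then there is a unichain MDP with $S\le(\log T)^c$, $A=2$, deterministic rewards, $b\le B$ and $T_M\le\tau$, on which PSRL has*
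$$\mathbb ER_T\ge\frac{\sqrt{B\tau T}}{(\log T)^c}.$$

On these MDPs Theorem 4.1 gives $\tilde O(\sqrt{B\tau T})$, so the two bounds match. The algorithm of Boone and Zhang (2024) has regret $\tilde O(\sqrt{BT})$ on them. Theorem 4.2 is proved in Appendix B. Theorem 4.1 is a special case of the following result.

**Theorem 4.3.** *Let the rule be regular, let $H\ge2\tau$, and put $m=64\beta S\tau^4/\eta^2$. Then Algorithm 2 satisfies*
$$\mathbb ER_T\lesssim\sqrt{\beta b(SA+\Gamma_1\tau)T}+\beta L\Gamma_0S^2A^2\tau^2(m+n_1+H).$$

The proof also covers finite-horizon PSRL, which resamples in every episode and places each Dirichlet prior on the next stage.

**Corollary 4.4.** *Consider a finite-horizon MDP with horizon $H$, a fixed initial state and at most $S_0$ states per stage. Suppose that every policy reaches every state with probability at least $\rho$. Over $K$ episodes, the expected regret of PSRL is*
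$$\tilde O\Big(\sqrt{H^3(S_0A+1/\rho)K}+\mathrm{poly}(S_0,A,H,1/\rho)\Big).$$

### 4.1 Proof of Theorem 4.3

We first show that the sampled bias is close to $h^*$ in all but polynomially many episodes. We then bound the regret of the remaining episodes one pair at a time.

We may assume $H,\tau\le T$, and we drop an incomplete last episode at cost $H$. Let $\mathbb P_k$ denote probability given the history before episode $k$. Let $(\tilde\lambda_k,\tilde h_k)$ solve the optimality equation of $\tilde M_k$. Residuals in $\tilde M_k$ equal $g_x+e_x$, so
$$g_x(\tilde\lambda_k,\tilde h_k)\le-e_x(\tilde h_k),\quad\text{with equality if }\pi_k\text{ uses }x.\tag2$$

Call an episode *accurate* if all its draws satisfy the inequalities of (A1) with $h=h^*$. Call it *settled* if $\mathrm{sp}(\tilde h_k-h^*)\le\eta$, and *good* if it is both. Summing over pairs and possible counts, an episode is inaccurate with probability at most $SA(T+1)e^{-10L}$. In a good episode with $N_k(x)=n$,
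$$|e_x(\tilde h_k)-e_x(h^*)|\le\frac1{\sqrt{n+1}},\qquad |e_x(\tilde h_k)|\le c_x(n):=(2+\sigma_x)\sqrt{\frac\beta{n+1}}+\frac{\beta b}{n+1}.\tag3$$

**Charging episodes to visits.** Say that a state has *rate* $1/\mu$ if every episode visits it at least $H/\mu$ times in expectation, whatever the policy and the starting state. By Markov's inequality, a block of $\lceil2\tau\rceil$ steps visits a given state with probability at least $1/2$. So every state has rate $1/(12\tau)$.

**Lemma 4.5.** *Let $\mathcal Y$ be a nonempty set of pairs whose states have rate $1/\mu$. Let $U_k$ be the event that $\pi_k$ uses some $x\in\mathcal Y$ with $N_k(x)\le n$. Let $W_k$ be determined by the history before episode $k$, with $W_k\wedge T\le W$ for all $k$. If events $E_k$ satisfy $\mathbb P_k(E_k)\le W_k\mathbb P_k(U_k)$ whenever $W_k<T$, then*
$$H\sum_k\mathbb P(E_k)\le2\mu|\mathcal Y|(n+H)\,\mathbb EW.$$

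*Proof.* Episodes with $W_k\ge T$ contribute at most $T\,\mathbb P(W\ge T)\le\mathbb EW$. Let $v_k$ count the visits in episode $k$ to pairs $x\in\mathcal Y$ with $N_k(x)\le n$. Then $H\mathbb P_k(U_k)\le\mu\mathbb E_kv_k$, so the other episodes contribute at most $\mu\mathbb E[W\sum_kv_k]$. On every trajectory, $\sum_kv_k\le|\mathcal Y|(n+H)$. ∎

**A union bound over all policies.** The direction along which a pair needs to be optimistic depends on the data, so (A2) cannot be applied to it directly. The next lemma shows that every suboptimal policy nevertheless has an improving pair that is easy to discover.

**Lemma 4.6.** *Let $W=\max_\pi\min_{x\in I(\pi)}w_x(h_\pi)$, where $\pi$ ranges over suboptimal policies. Then $\mathbb EW\le3SA\Gamma_0L$.*

*Proof.* The pair $(\lambda_\pi,h_\pi)$ solves the optimality equation of $M$ with $I(\pi)$ deleted. Hence the set $I(\pi)$ determines $h_\pi$, and a union bound over sets suffices.

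For a fixed $h$, the variables $w_x(h)$ depend on different streams and are independent. By (A2) and Markov's inequality,
$$\mathbb P(W>y)\le\sum_{I\ne\emptyset}(\Gamma_0/y)^{|I|}\le e^{SA\Gamma_0/y}-1.$$
Therefore $\mathbb P(W>y)\le2SA\Gamma_0/y$. Integrate over $1\le y\le T$. ∎

**The sampled bias settles.**

**Lemma 4.7.** *The expected time spent in episodes that are not good is $O(L\Gamma_0S^2A^2\tau(m+H))$.*

*Proof.* Inaccurate episodes contribute $O(1)$. Fix $k$, let $\mathcal K=\{x:N_k(x)>m\}$, and let $U_k$ be the event that $\pi_k$ uses a pair outside $\mathcal K$. Put
$$W_k=\max_{\pi\text{ suboptimal}}\ \min_{x\in I(\pi)}1/q_{x,N_k(x)}(h_\pi),$$
so that $W_k\wedge T\le W$. By Lemmas 4.5 and 4.6, it suffices to prove
$$\mathbb P_k(\text{accurate and not settled})\le2W_k\mathbb P_k(U_k).\tag4$$

If $\mathcal K$ has no pair at some state, then $U_k$ is certain. Otherwise let $(\lambda^\circ,h^\circ)$ solve the optimality equation of $\tilde M_k$ restricted to $\mathcal K$. Let $D$ be the event that the draws of $\mathcal K$ satisfy the first two inequalities of (A1) and $\mathrm{sp}(h^\circ-h^*)>\eta$. By (F), the event in (4) is contained in $U_k\cup D$.

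Condition on the draws of $\mathcal K$ and suppose that $D$ holds. Put $\epsilon=\eta/(8\tau^2)$ and $\delta=\epsilon(1+\mathrm{sp}(h^\circ))$, so that $|e_x(h^\circ)|\le\delta$ on $\mathcal K$. Let
$$\mathcal B=\{x\notin\mathcal K:g_x(\lambda^\circ,h^\circ)>0\},$$
and let $\pi$ be optimal in the true MDP with $\mathcal B$ deleted.

The optimal policy of the restricted sample has true residuals at least $-\delta$ at $(\lambda^\circ,h^\circ)$. By (1), $\lambda_\pi\ge\lambda^\circ-\delta$. Every pair outside $\mathcal B$ has true residual at most $\delta$ there. Hence $u=h^\circ-h_\pi$ satisfies
$$p_{s,\pi(s)}u-u(s)=g_{s,\pi(s)}(\lambda^\circ,h^\circ)+\lambda^\circ-\lambda_\pi\le2\delta.$$
Running $\pi$ from a minimizer of $u$ until it hits a maximizer gives $\mathrm{sp}(u)\le2\tau\delta$. Thus $\delta\le\epsilon(2\tau+2\tau\delta)$, which gives $\delta\le4\tau\epsilon$ and
$$\mathrm{sp}(h^\circ-h_\pi)\le\eta.$$

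Since $D$ holds, $\pi$ is suboptimal in $M$. Also $I(\pi)\subseteq\mathcal B$. Choose $x\in I(\pi)$ with $q_{x,N_k(x)}(h_\pi)\ge1/W_k$. This choice does not depend on the draws outside $\mathcal K$, so $O_x(h_\pi)$ has conditional probability at least $1/W_k$.

On that event $g_x(\lambda^\circ,h^\circ)+e_x(h^\circ)>0$, and (F) applied to $\tilde M_k$ shows that $U_k$ occurs. Hence $\mathbb P_k(D)\le W_k\mathbb P_k(U_k)$, which proves (4). ∎

**Underestimated pairs get played.**

**Lemma 4.8.** *Let $x$ be a pair whose state has rate $1/\mu$. The expected time spent in settled episodes with $g_x(\tilde\lambda_k,\tilde h_k)>0$ and $N_k(x)\le n$ is $O\big(\mu\Gamma_1n+\mu\Gamma_0(n_1+H)\big)$.*

*Proof.* Let $E_k$ be the event that episode $k$ is settled and $g_x(\tilde\lambda_k,\tilde h_k)>0$. With $q=q_{x,N_k(x)}(h^*)$, we claim that
$$\mathbb P_k(E_k)\le(2/q)\,\mathbb P_k(\pi_k\text{ uses }x).$$
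This is clear if $x$ is the only pair at its state. Otherwise let $(\lambda^\circ,h^\circ)$ solve the optimality equation of $\tilde M_k$ with $x$ deleted, and let
$$D=\{\mathrm{sp}(h^\circ-h^*)\le\eta,\ g_x(\lambda^\circ,h^\circ)>0\}.$$
By (F), if $E_k$ occurs and $x$ is unused, then $D$ occurs. Again by (F), $x$ is used on $D\cap O_x(h^*)$. The events $D$ and $O_x(h^*)$ are independent under $\mathbb P_k$, which proves the claim.

Now apply Lemma 4.5 twice: with $W=2w_x(h^*)$ for counts below $n_1$, and with $W=2w'_x(h^*)$ for the other counts. ∎

**Regret decomposition.** Telescoping $h^*$ gives $|\mathbb ER_T-\mathbb E\sum_t\Delta_{x_t}|\le b$. For the same reason, the gaps in one episode have conditional expected sum at most $H+b\lesssim H$. So Lemma 4.7 handles the episodes that are not good.

Consider a good episode and put $u=\tilde h_k-h^*$. By (2), a pair $x=(s,\pi_k(s))$ satisfies
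$$\Delta_x=e_x(\tilde h_k)+(\lambda^*-\tilde\lambda_k)+p_xu-u(s).\tag5$$
Over the episode, the last two terms telescope in expectation to at most $\mathrm{sp}(u)$.

Let $\xi_k(s)=g_{s,\pi^*(s)}(\tilde\lambda_k,\tilde h_k)$ and $\Xi_k=\sum_sd^*(s)\xi_k(s)_+$. By (1), $\lambda^*-\tilde\lambda_k\le\Xi_k$. Moreover,
$$p_{s,\pi^*(s)}u-u(s)=\xi_k(s)+\tilde\lambda_k-\lambda^*.$$
During a round trip between two states under $\pi^*$, the expected number of visits to $s$ equals $d^*(s)$ times the expected duration (Aldous and Fill, 2002, Proposition 2.3). It is therefore at most $2\tau d^*(s)$. Running $\pi^*$ from a minimizer of $u$ to a maximizer gives
$$\mathrm{sp}(u)\le2\tau\Xi_k+\tau(\tilde\lambda_k-\lambda^*)_+.$$
Since $H\ge2\tau$, we get $H(\lambda^*-\tilde\lambda_k)+\mathrm{sp}(u)\le2H\Xi_k$. The good episodes thus contribute at most
$$\mathbb E\sum_k\sum_{t\text{ in episode }k}c_{x_t}(N_k(x_t))\;+\;2H\,\mathbb E\sum_{k\text{ good}}\Xi_k.\tag6$$

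**Regret due to estimation.** We use the usual telescoping of variances (Azar et al., 2017). Normalize $0\le h^*\le b$. Since $h^*(s)-p_xh^*\le1+\Delta_x$,
$$\sigma_x^2\le p_x(h^*)^2-h^*(s)^2+2b(1+\Delta_x).$$
Summing along the trajectory, or averaging under $d^*$, gives
$$\mathbb E\sum_t\sigma_{x_t}^2\lesssim bT,\qquad\sum_sd^*(s)\,\sigma^2_{s,\pi^*(s)}\le2b.\tag7$$
The first $2H$ visits to a pair cost at most $4\beta b$ each. At its $i$-th visit with $i>2H$, we have $N_k(x)\ge i/2$. By Cauchy–Schwarz and (7), the first term of (6) is
$$O\big(\sqrt{\beta bSAT}+\beta bSA(H+L)\big).$$

**Regret due to pessimism.** Fix $x=(s,\pi^*(s))$. By (2) and (3), $\xi_k(s)\le c_x(N_k(x))$ in good episodes. Let $n^*=T/(\tau\Gamma_1)$. We apply Lemma 4.8 to each dyadic range of counts below $n^*$:
$$\begin{aligned}H\,\mathbb E\sum_{k\text{ good}}\xi_k(s)_+&\lesssim Tc_x(n^*)+\sum_{i\ge0:\,2^i\le n^*+1}c_x(2^i-1)\,\tau\big(\Gamma_12^i+\Gamma_0(n_1+H)\big)\\&\lesssim(2+\sigma_x)\sqrt{\beta\Gamma_1\tau T}+\beta bL\tau\Gamma_0(n_1+H).\end{aligned}$$
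Averaging over $s\sim d^*$ and using (7) turns the leading term into $O(\sqrt{\beta b\Gamma_1\tau T})$. Together with the estimation term and Lemma 4.7, this proves Theorem 4.3. ∎

### 4.2 Proof of Theorem 4.1 and Corollary 4.4

Both statements are trivial if $\tau>T$. Otherwise we use the next lemma, which is proved in Appendix A.

**Lemma 4.9.** *If $\tau\le T$, Algorithm 1 is regular with $\beta=O(L)$, $\eta=(\beta SL)^{-1/2}$, $n_1=O(\tau^2L^3)$, $\Gamma_0=O(S\tau^2L^{10})$ and $\Gamma_1=O(L^8)$.*

Substituting these values into Theorem 4.3 gives Theorem 4.1.

For Corollary 4.4, connect the last stage to the initial state. This gives a unichain MDP with $S\le HS_0$, $b\le2H+1$, $T=HK$ and $T_M\le\tau:=2H/\rho$. The proof above used $H\ge2\tau$ for three purposes, and each is met directly. First, $b\lesssim H$. Second, every state has rate $\rho/H\ge1/\tau$. Third, the terms $p_xu-u(s)$ in (5) now telescope to zero, because every episode ends where it began. ∎

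## 5 Discussion and open problems

In unichain MDPs it is enough to be optimistic about one pair at a time. The cost is that small pessimistic errors at many states add up, and they are corrected only as fast as the current policy visits those states. Theorems 4.1 and 4.2 show that for PSRL this cost is $\sqrt{b\tau T}$, up to logarithms.

Lemma 4.9 uses the Gaussian reward posterior to obtain a positive radius $\eta$. It does not cover known rewards or Beta reward posteriors. We have not optimized the lower-order term, and the lower bound is proved only for the infinite-horizon algorithm. It would also be interesting to know whether correlating the draws, as Xu and Tewari do, can remove the term $\sqrt{b\tau T}$ while keeping every marginal equal to the exact posterior.

## A Proof of Lemma 4.9

Fix $x$ and $h$, and drop the subscript $x$. Let $\alpha=1/|\mathcal S_x|\ge1/S$, and let $s'_1,s'_2,\dots$ be the observed next states. We represent the Dirichlet draw as
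$$\tilde p\ \propto\ \sum_{i\le n}E_i\mathbb 1_{s_i'}+\sum_{j\in\mathcal S_x}G_j\mathbb 1_j,\tag8$$
with independent $E_i\sim\mathrm{Exp}(1)$ and $G_j\sim\mathrm{Gamma}(\alpha)$. Put $Y_i=h(s_i')-ph$.

**Condition (A1).** The reward inequality is a sub-Gaussian tail bound. The variables $E_iY_i$ are i.i.d. and centered, and $\mathbb E|E_iY_i|^l\le l!\,\mathrm{Var}_p(h)\,\mathrm{sp}(h)^{l-2}$ for $l\ge2$. By Bernstein's inequality, their sum is $O(\sqrt{nL\mathrm{Var}_p(h)}+L\,\mathrm{sp}(h))$ with the required probability. The prior terms add $O(L\,\mathrm{sp}(h))$.

The normalizer in (8) is at least $(n+1)/2$ with the required probability, unless $n=O(L)$. In that case the third inequality of (A1) is trivial. So the third inequality holds.

Apply it to the indicator of each state, with a union bound, and sum. This gives $\|\tilde p-p\|_1\lesssim\sqrt{SL/(n+1)}+SL/(n+1)$. Since $\|\tilde p-p\|_1\le2$, the second inequality follows.

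For (A2) we need two lemmas.

**Lemma A.1.** *Let $\varphi_n$ be random concave functions on $[0,\theta_1]$ with $\varphi_n(0)=0$. Suppose that for each $\theta$, $e^{\varphi_n(\theta)}$ is a supermartingale with initial value at most 2. If $\log(\theta_1/\theta_0)\lesssim L$, then*
$$\mathbb E\Big[T\wedge\sup_n\sup_{\theta_0\le\theta\le\theta_1}e^{\varphi_n(\theta)}\Big]\lesssim L^3.$$

*Proof.* Take a geometric grid of $O(L^2)$ points that meets every interval $[(1-1/L)\theta,\theta]$ with $\theta_0\le\theta\le\theta_1$. If $\varphi_n(\theta)\ge0$, concavity gives $\varphi_n(\theta')\ge(\varphi_n(\theta)\wedge\log T)-1$ at such a grid point $\theta'$. By Ville's inequality, each grid point contributes $O(L)$. ∎

The next lemma involves the dual form of the minimum Kullback–Leibler divergence (Honda and Takemura, 2010). Unlike the related bound of Tiapkin et al. (2022), it needs no large prior weight on the best outcome.

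**Lemma A.2.** *Let $Z_0,\dots,Z_n\le z$, where $z>0$ and $Z_0\ne0$. Let $\hat\theta$ maximize $\psi(\theta)=\sum_i\log(1-\theta Z_i)$ on $[0,1/z]$, and let $\Psi=\psi(\hat\theta)$. Put $\chi=\alpha$ if $\hat\theta=1/z$, and $\chi=1$ otherwise. For independent $E_i\sim\mathrm{Exp}(1)$ and $G\sim\mathrm{Gamma}(\alpha)$,*
$$\mathbb P\Big(\sum_iZ_iE_i+zG\ge0\Big)\gtrsim\frac{\chi\, e^{-\Psi}}{1+\Psi}.$$

*Proof.* A log-concave variable lies on either side of its mean with probability at least $1/e$. If its standard deviation is $\varsigma$, its density at the mean is at least $1/(8\varsigma)$ (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5). Linear combinations of the $E_i$ are log-concave. If $\hat\theta=0$, then $\sum_iZ_i\ge0$ and we are done.

Otherwise let $V=\hat\theta\sum_iZ_iE_i$, and define $dQ=e^{\Psi+V}d\mathbb P$. Under $Q$, the $E_i$ are independent exponentials with means $t_i=1/(1-\hat\theta Z_i)$. Hence $V$ has variance $\varsigma^2=\sum_i(t_i-1)^2$ and mean $-\nu$, where $\nu=\hat\theta\psi'(\hat\theta)\ge0$. Also
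$$\Psi=\nu+\sum_if(t_i),\qquad f(t)=t-1-\log t\ge0.$$
The inequalities $t\le2f(t)+2$ and $(t-1)^2\le2\max(1,t)f(t)$ give $\nu\le\Psi$ and $\varsigma\le2(1+\Psi)$.

Suppose that $\hat\theta<1/z$. Then $\nu=0$. The hazard rate of $V$ under $Q$ is nondecreasing, so it is at least $1/(8\varsigma)$ on $[0,\infty)$. Hence $Q(0\le V\le1)\gtrsim1/(1+\varsigma)$. We conclude from $\mathbb P(V\ge0)\ge e^{-\Psi-1}Q(0\le V\le1)$.

Suppose that $\hat\theta=1/z$. For $y\ge0$, integrating the Gamma density over $[y,y+1]$ gives $\mathbb P(G\ge y)\gtrsim\alpha e^{-y}/(1+y)$. Therefore
$$\mathbb P(V+G\ge0)\gtrsim\alpha e^{-\Psi}\,\mathbb E_Q\frac{\mathbb 1\{V\le0\}}{1+|V|}.$$
By Chebyshev's inequality, $Q(-\nu-2\varsigma\le V\le-\nu)\ge1/e-1/4$. This finishes the proof. ∎

Let $\epsilon_n=(L(n+1))^{-1/2}$. Given $n$ observations, let $q^r_n$ be the probability that $\tilde r-r\ge2\epsilon_n$, and let $q_n^p$ be the probability that $(\tilde p-p)h\ge-\epsilon_n$.

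**Rewards.** Let $\zeta_i$ be the reward noises and $z_n=(r-\sum_{i\le n}\zeta_i)/\sqrt{n+1}$. Then $q_n^r=\bar\Phi(z_n+2/\sqrt L)$, where $\bar\Phi$ is the standard normal tail. If $z_n\le1$, this is bounded below by a constant. Otherwise, with $\hat z=z_n\wedge\sqrt{2L}$,
$$T\wedge(1/q^r_n)\lesssim\sqrt L\,\big(T\wedge e^{\hat z^2/2}\big).$$
The function $\varphi_n(\theta)=\theta(r-\sum_{i\le n}\zeta_i)-\theta^2(n+1)/2$ satisfies the hypotheses of Lemma A.1. It is at least $\hat z^2/2$ at $\theta=\hat z/\sqrt{n+1}$. Hence
$$\mathbb E\big[T\wedge\max_{n\le T}1/q_n^r\big]\lesssim L^4.\tag9$$

**Transitions.** Let $y=\max_{\mathcal S_x}h-ph$. In (8), set aside the prior term of one state that attains this maximum. The other prior weights have a sum that is stochastically dominated by $\mathrm{Exp}(1)$. So Lemma A.2 bounds $q_n^p$ from below, with
$$Z_0=-\tau,\qquad Z_i=Y_i+\epsilon_n,\qquad z=y+\epsilon_n.$$

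Now let $\varphi_n(\theta)=\sum_{i=1}^n\log(1-\theta Y_i)$ for $0\le\theta\le1/(y+\epsilon_T)$. Its exponential is a martingale. Put $v=\hat\theta\tau/(1+\hat\theta\tau)$. Since $1-\hat\theta Y_i\le1+\hat\theta\tau$, we have $1-\hat\theta Z_i\le(1-\hat\theta Y_i)(1-v\epsilon_n/\tau)$. Thus
$$\Psi\le\varphi_n(\hat\theta)+\log(1+\hat\theta\tau)-vn\epsilon_n/\tau.\tag{10}$$

We have $\hat\theta\le1/\epsilon_n$, so $\log(1+\hat\theta\tau)\le v(1+\log(1+\hat\theta\tau))\lesssim vL$. If $\hat\theta=1/z$, then $v\ge1/3$, because $z\le2\tau$. Take $n_1$ to be a sufficiently large multiple of $\tau^2L^3$. Then (10) gives
$$e^\Psi/\chi\le e^{\varphi_n(\hat\theta)}\quad(n\ge n_1),\qquad e^\Psi/\chi\lesssim S\tau^2L^2e^{\varphi_n(\hat\theta)}\quad(n<n_1).$$
Lemma A.2 gives $T\wedge(1/q^p_n)\lesssim L\,(T\wedge e^\Psi/\chi)$. For $\theta\le1/(\tau T)$ we have $\varphi_n(\theta)\le1$, and Lemma A.1 covers larger $\theta$. Hence
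$$\mathbb E\big[T\wedge\max_{n_1\le n\le T}1/q^p_n\big]\lesssim L^4,\qquad\mathbb E\big[T\wedge\max_{n\le T}1/q_n^p\big]\lesssim S\tau^2L^6.\tag{11}$$

**Condition (A2).** The two events defining $q_n^r$ and $q_n^p$, together with the $\ell_1$ inequality of (A1), imply $O_x(h)$ for $\eta=(\beta SL)^{-1/2}$. Let $f_n$ be the conditional probability, given the observations, that this $\ell_1$ inequality fails. Then $q_{x,n}(h)\ge q_n^rq_n^p-f_n$.

By Markov's inequality, all $f_n$ are at most $1/(2T)$, except with probability at most $1/T$. When they are,
$$T\wedge\frac1{q_{x,n}(h)}\le2\Big(T\wedge\frac1{q_n^r}\Big)\Big(T\wedge\frac1{q_n^p}\Big).$$
The reward and transition streams are independent, so (9) and (11) give (A2). ∎

## B Proof of Theorem 4.2

The MDP contains many copies of a two-armed bandit. A small fraction of them underestimate their better arm, which makes the average copy look bad. PSRL then avoids all copies, and so corrects its error only slowly.

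**Conventions.** Let $C=(\log T)^{c_1}$ for a large constant $c_1$, and take $c=21c_1$. Set
$$J=\lceil C^{20}\rceil,\quad\kappa=\frac{6J}\tau,\quad N=\Big\lfloor\frac T{2\tau}\Big\rfloor,\quad\sigma^2=\frac{B-1}4,\quad\Delta=\frac{C\sigma}{\sqrt N},\quad\delta=\frac{C^{-3/2}\sigma}{\sqrt N}.$$
Then $J\le B\le H$ and $\kappa\le1/4$.

The symbol $\preceq$ hides a power of $\log T$ whose exponent does not depend on $c_1$, for $T$ large. We choose $c_1$ so that all such factors are below $C^{0.01}$. The quantity $BH$, the bound of Lemma 4.7, and the bound of Lemma 4.8 with $n=n_1$ are all at most $T^{0.1}$, whereas $\sqrt N\ge T^{0.49}$.

We ignore events of probability $O(T^{-5})$. This is harmless, since every error that we sum has second moment $O(B^2)$. In particular, we treat all episodes as accurate.

**The MDP.** There are a hub $o$, two states $v_1,v_2$, and $J$ *gadgets*. All probability not specified below goes to $o$.

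- The state $v_1$ has reward $1$, and $v_2$ has reward $1/2$. Each repeats with probability $1-1/B$.
- At a gadget, action $a\in\{1,2\}$ moves to $v_a$ with probability $1/B$. Action 1 has reward $0$, and action 2 has reward $1/2-\Delta$.
- At the hub, both actions move to each $v_a$ with probability $1/(2B)$. Action *go* has reward $1/4$ and moves to a uniformly random gadget with probability $1/2$. Action *stay* has reward $1/4-\delta$ and does so with probability $\kappa$.

The optimality equation is solved by $\lambda^*=1/2$ and $h^*=(B/2)\mathbb 1_{v_1}$. Action 2 has gap $\Delta$, and *stay* has gap $\delta$. The variance of $h^*$ is $\sigma^2$ under action 1, zero under action 2, and $O(\sigma^2)$ under every other pair.

The hub is reached in expected time at most $B$, and its expected return time is at most 3. Hence $T_M\le B+\max(3J/\kappa,6B)\le\tau$. Telescoping the expected time to reach the hub shows that an episode has at least $(H-B)/3$ hub steps in expectation. So the hub has rate $1/4$.

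By concentration, the process is at a gadget at least $2JN$ times before time $T$. We call the first $2JN$ such times *visits*, and the last $JN$ of them the *window*.

**The sampled optimality equation.** In a given episode, let $u=\tilde h_k-h^*$ with $u(o)=0$. Let $\Lambda=\tilde\lambda_k-\lambda^*$ and $\tilde e_x=e_x(\tilde h_k)$. At $v_a$ and at gadget $i$, the optimality equation reads
$$u(v_a)/B=\tilde e_{v_a}-\Lambda,\qquad u(i)=\max\{\tilde e_{i,1}+\tilde e_{v_1},\ \tilde e_{i,2}+\tilde e_{v_2}-\Delta\}-2\Lambda.\tag{12}$$
The policy plays a maximizing action.

**Exceptional visits.** Call a visit *exceptional* in any of the following cases, and *normal* otherwise:

1. It is the first step of an episode.
2. Its episode is not good.
3. In its episode, $|\tilde e_{v_a}|>\delta/100$ for some $a$, or *go* is used and $|\tilde e_{go}|>\delta/100$.

The expected number of exceptional visits is $\preceq JNC^{-17}$, as we now check.

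For case 1, a *stay* episode ends with a move to a gadget with probability at most $\kappa$. A *go* episode contains at least $H/8$ such moves in expectation, so in expectation $O(JN/H)$ of them begin before the last visit. The total is $O(JN/H)$. Case 2 is covered by Lemma 4.7.

For case 3, (3) gives a threshold $n_\delta\preceq\sigma^2/\delta^2=NC^3$ such that counts of at least $n_\delta$ imply errors of at most $\delta/100$. The first $4n_\delta$ hub steps generate at least $n_\delta$ observations of each $v_a$. Each visit after the first is preceded by a hub step, and *go* is played at most $n_\delta+H$ times with a smaller count. So case 3 adds $O(n_\delta+H)$ visits.

**Decoupling.** At a visit, let $n,n'$ be the counts of the gadget's two actions at the start of the episode. Let $X,X'$ be their errors along $h^*$, and $\tilde X,\tilde X'$ their errors along $\tilde h_k$. By (A1),
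$$|X|\preceq\frac\sigma{\sqrt{n+1}}+\frac B{n+1},\qquad|X'|\preceq\frac1{\sqrt{n'+1}}+\frac B{n'+1}.\tag{13}$$

Let $F\in[0,1]$ be a fixed function of one gadget's data at the start of an episode and of its draws. Let $\bar F$ be its mean over the draws. By Hoeffding's inequality, the averages of $F$ and $\bar F$ over the gadgets differ by $\preceq J^{-1/2}$ in every episode. The gadget seen at the $j$-th visit is uniform, and independent of the gadgets' data and draws for that episode. Hence, at every visit,
$$|\mathbb EF-\mathbb E\bar F|\preceq C^{-10}.\tag{14}$$

By (3) and (13), there is $n_r\preceq NC^{-20}$ such that $n'>n_r$ implies $|\tilde X'|\le\Delta/4$ in good episodes. Call a visit *raw* if $n'\le n_r$. Each gadget plays action 2 at no more than $n_r+H$ raw visits. At a normal visit that is not raw, (12) gives
$$\text{action 2 is played}\Rightarrow\tilde X\le-\Delta/2,\qquad\text{action 1 is played}\Rightarrow\tilde X\ge-2\Delta.\tag{15}$$

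**Step 1: action 2 is played at $\preceq JNC^{-2}$ visits in expectation.** It suffices to count normal visits that are not raw. If action 2 is played at such a visit, then $n\le n_\Delta$ for some $n_\Delta\preceq NC^{-2}$, by (3) and (15). Also, by (12),
$$g_{i,1}(\tilde\lambda_k,\tilde h_k)=\Delta-\tilde X'+\tilde e_{v_1}-\tilde e_{v_2}>0.$$
So Lemma 4.8 bounds the expected number of these plays with $n<n_1$ by $JT^{0.1}$.

We now count all visits with $n_1\le n\le n_\Delta$. Let $\omega=1/q_{(i,1),n}(h^*)$. By (A2), a given visit has $n\ge n_1$ and $\omega>C^2$ with probability at most $\Gamma_1C^{-2}$. For the other visits, apply (14) to
$$F=C^{-2}\omega\,\mathbb 1\{n_1\le n\le n_\Delta,\ \omega\le C^2,\ O_{i,1}(h^*)\}.$$
Their expected number is $C^2\mathbb E\sum\bar F$, which is within $\preceq JNC^{-8}$ of $C^2\mathbb E\sum F$. Exceptional visits contribute $\preceq JNC^{-15}$ to the latter sum.

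At a normal visit, $O_{i,1}(h^*)$ gives $\tilde X\ge0$. By (15), the visit is then a play of action 1 or a raw play of action 2. So gadget $i$ contributes at most $w'_{i,1}(h^*)(n_\Delta+n_r+2H)$. Taking expectations with (A2) completes the step.

Call a gadget *lagging* if it plays action 1 fewer than $N/2+H$ times before the window. Every gadget receives at least $0.9N$ visits before the window. So Step 1 gives
$$\mathbb E\,\#\{\text{lagging gadgets}\}\preceq JC^{-2}.\tag{16}$$

**Step 2: action 2 is played at $\succeq JNC^{-2.3}$ window visits in expectation.** For a gadget, let $D_l$ be the sum of $h^*(s')-1/2$ over the first $l$ observations of action 1. The summands are centered, with variance $\sigma^2$. Put
$$n_0=\lceil NC^{-2.1}\rceil,\qquad\ell=\lceil NC^{-2.2}\rceil,\qquad z=\sqrt{4.6\log C}.$$
Call the gadget *low at $n$* if $n_0\le n\le n_0+\ell$ and $D_l\le-z\sigma\sqrt{n_0}$ for all $l\in[n_0,n]$.

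Since $z=O(\sqrt{\log\log T})$, the tails $\bar\Phi(z-1)$ and $\bar\Phi(z+1)$ are within a factor $\log T$ of $C^{-2.3}$. The Berry–Esseen errors below are polynomially small in $T$. Thus a gadget is low at $n_0$ with probability $\preceq C^{-2.3}$. It is low at $n_0+\ell$ with probability $\succeq C^{-2.3}$: require $D_{n_0}\le-(z+1)\sigma\sqrt{n_0}$, and apply Kolmogorov's inequality to the next $\ell$ summands.

We bound the plays of action 1 at low visits, distinguishing two cases.

*Case $X>-3\Delta$.* Given the data, $X$ is the sum of an $\mathcal N(0,1/(n+1))$ variable and an independent affine function of a Beta variable. Both Beta parameters exceed $T^{0.9}$, because $|D_n|\preceq\sigma\sqrt n$. By (8) and Berry–Esseen, the law of $X$ is within polynomially small Kolmogorov distance of $\mathcal N(D_n/n,(\sigma^2+1)/n)$.

At a low visit, $-3\Delta$ lies at least $z-o(1)$ standard deviations above this mean, since $\Delta\sqrt n/\sigma\lesssim C^{-0.05}$. So $X>-3\Delta$ has posterior probability $\preceq C^{-2.3}$. By (14), the expected number of low visits with $X>-3\Delta$ is $\preceq JNC^{-4.6}$.

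*Case $X\le-3\Delta$.* At a normal low visit, (3) then gives $\tilde X<-2\Delta$. By (15), action 1 can be played only if the visit is raw.

The transition part of $X'$ is nonnegative and rewards are deterministic. Hence $X'\ge(n'+1)^{-1/2}$ has posterior probability at least $\bar\Phi(2)$, independently of $X$. When this happens at a normal visit, $\tilde X'\ge0$, and (12) forces action 2. There are at most $J(n_r+H)$ raw plays of action 2. Two applications of (14) now show that the expected number of raw low visits with $X\le-3\Delta$ is $\preceq JNC^{-10}$.

In total, action 1 is played at $\preceq JNC^{-4.6}$ low visits in expectation. A gadget that is low at $n_0+\ell$ needs at least $\ell-H$ such plays for its count to pass $n_0+\ell$. So in expectation only $\preceq JC^{-2.4}$ of these gadgets pass, and $\succeq JC^{-2.3}$ do not.

Each window visit therefore has $n\le n_0+\ell$ with probability $\succeq C^{-2.3}$. These visits occur at lagging gadgets. By (16), in expectation only $\preceq JNC^{-4.1}$ of them play action 1. This completes the step.

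**Step 3: the average gadget often looks bad.** For each gadget in an episode, define
$$y=\begin{cases}X+(n+1)^{-1/2}&\text{if the policy plays action 1 there,}\\X'+(n'+1)^{-1/2}-\Delta&\text{otherwise.}\end{cases}$$
Let $\bar y$ be the average of $y$ over all gadgets. Put $U=J\sigma\sqrt N$, so that $\delta JN=UC^{-1.5}$. We bound the expected sum of $y$ over the visits in the window.

By Step 2, the terms $-\Delta$ contribute a negative amount of size $\succeq UC^{-1.3}$. By (13), the terms $X'$, $(n'+1)^{-1/2}$ and $(n+1)^{-1/2}$ contribute $\preceq J\sqrt N\preceq UC^{-10}$.

It remains to sum $X$ over the plays of action 1. Replace this sum by the sum of $X\mathbb 1\{n\ge N/2\}$ over all window visits. Removing the plays with $n<N/2$ costs $\preceq UC^{-2}$, by (13) and (16). Adding the plays of action 2 with $n\ge N/2$ costs $\preceq UC^{-2}$, by (13) and Step 1.

Consider the $j$-th visit. Apply (14), truncating $X\mathbb 1\{n\ge N/2\}$ at the level given by (13). At cost $\preceq C^{-10}\sigma/\sqrt N$, we may replace $X$ by its posterior mean, which is $(D_n+O(B))/(n+1)$. Since $|D_n|\preceq\sigma\sqrt N$ and $N\le j/J\le2N$,
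$$\Big|\frac{D_n\mathbb 1\{n\ge N/2\}}{n+1}-\frac{D_n}{j/J}\Big|\preceq\frac{\sigma}{N^{3/2}}\,\Big|n+1-\frac jJ\Big|.$$
Visits are uniform over the gadgets, so Step 1 gives $\mathbb E|n+1-j/J|\preceq\sqrt N+H+NC^{-2}$.

The sum over all gadgets of $D$, taken at their current counts, is a martingale in $j$. Current counts differ from those at the start of the episode by at most $H$. Hence $|\mathbb ED_n|\le BH$. The expected sum of the terms $X$ is therefore $\preceq UC^{-2}$.

Next, summing (13) over the plays of each action gives
$$\sum_{\text{visits}}(|y|-C\Delta)_+\preceq J\Big(\frac{\sigma^2}{C\Delta}+BH\Big)\preceq UC^{-2}.\tag{17}$$
So removing the exceptional visits also changes the expected sum of $y$ by $\preceq UC^{-2}$. The negative term of size $\succeq UC^{-1.3}$ dominates all the others.

Whether a visit is normal is decided before its gadget is drawn. At normal visits we may therefore replace $y$ by $\bar y$ in expectation, and we obtain
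$$\mathbb E\sum_{\text{normal window visits}}\bar y\le-9\delta JN.$$
By Jensen's inequality, (17) also holds in expectation for $\bar y$ at these visits. Since
$$-\bar y\le7\delta+C\Delta\,\mathbb 1\{\bar y\le-7\delta\}+(|\bar y|-C\Delta)_+,$$
we conclude that
$$\mathbb E\,\#\{\text{normal visits with }\bar y\le-7\delta\}\ge\frac{\delta JN}{C\Delta}=JNC^{-3.5}.\tag{18}$$

**Step 4: PSRL stays at the hub.** Suppose that a visit counted in (18) lies in a *go* episode. Let $\bar u$ be the average of $u$ over the gadgets. The optimality equation at the hub, together with (12), gives
$$2\Lambda=\tilde e_{go}+\tfrac12(\tilde e_{v_1}+\tilde e_{v_2})+\tfrac12\bar u.$$
By (3) and (12), $\bar u\le\bar y+\delta/100-2\Lambda$. Hence $\bar u\le\frac23(\bar y+0.03\delta)\le-4.6\delta$, and
$$g_{stay}(\tilde\lambda_k,\tilde h_k)=-\tilde e_{go}-\delta-(\tfrac12-\kappa)\bar u>\delta/10.$$
By (2), $\tilde e_{stay}<-\delta/10$, so the count of *stay* is below $n_\delta$. Lemma 4.8 with $\mu=4$ bounds the expected time in such episodes by $\preceq NC^3\le JNC^{-17}$.

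So at least $JNC^{-3.5}/2$ visits, in expectation, are produced by *stay*. Each play of *stay* produces a visit with probability $\kappa$. The expected number of plays of *stay* is therefore at least $JNC^{-3.5}/(2\kappa)\gtrsim TC^{-3.5}$. Each has gap $\delta$, so
$$\mathbb ER_T+B\gtrsim\delta TC^{-3.5}\gtrsim C^{-5}\sqrt{B\tau T}.$$
This proves Theorem 4.2. ∎
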